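# The Hough transform estimator for designs with infinite variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hough transform estimator of a line in polar form is known to have a cube root limit law when the noise is Gaussian and the positions of the points along the line (the design) have finite variance. We study designs with infinite variance. The template has fixed width and the line is identifiable. The coordinates of an observation along and across the line are independent, and the latter has a smooth, symmetric, strictly unimodal density. Isotropic Gaussian noise satisfies these conditions.

For every design with infinite variance, the offset has Chernoff's limit law at the rate $n^{1/3}$, and the angle converges strictly faster. When the design has a regularly varying tail of index $\alpha\in(0,2]$, we find the rate of the angle and the joint limit law. For power tails the rate is $(n\log^2n)^{1/3}$ if $\alpha=2$, $n^{1/(2\alpha-1)}$ if $1<\alpha<2$, $n/\log n$ if $\alpha=1$, and $n^{1/\alpha}$ if $\alpha<1$. For $\alpha<1$ the limit law concerns the set of maximizing angles, and under Gaussian noise no estimator has a better rate.

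## Notation

| Symbol | Meaning |
|---|---|
| $U_\phi$ | $(\cos\phi,\sin\phi)^T$ |
| $\delta_n$, $\ell(w)$ | $n^{-1/3}$, $\min(\lvert w\rvert,1)$ |
| $B$ | standard Brownian motion, two-sided when indexed by $\mathbb R$ |
| $R$ | two-sided Bessel process: its halves are independent three-dimensional Bessel processes started at $0$ |
| $\mathcal C$ | Chernoff's variable $\arg\max_z\{B(z)-z^2\}$ |
| $c,C$ | positive constants that may change from line to line |
| $x_n\asymp y_n$ | $cy_n\le x_n\le Cy_n$ |

Processes converge in distribution in the topology of uniform convergence on compact sets. Outer probabilities are used where needed.

## 1 Introduction

### 1.1 The Hough transform estimator

Suppose that planar points $Z_1,\dots,Z_n$ are scattered around an unknown line $\{z:z^TU_{\phi_0}=t_0\}$. We call $\phi_0$ the angle and $t_0$ the offset. In the Hough transform (HT), each point votes for all lines within distance $r/2$ of it, and a line with the most votes is selected:

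$$
\hat\theta_{r,n}=(\hat\phi,\hat t)\in\arg\max_{\theta=(\phi,t)}M_{r,n}(\theta),\qquad
M_{r,n}(\theta)=\frac1n\sum_{i=1}^n1\{|Z_i^TU_\phi-t|\le r/2\}.\tag{1.1}
$$

Dattner (2007, Theorem 3.3) proved that $n^{1/3}(\hat\theta_{r,n}-\theta_0)$ converges in law to the maximizer of a Gaussian process with quadratic drift. He assumed isotropic Gaussian noise and a design with finite second moment. That moment appears in the drift, so the limit is undefined when it is infinite.

The following informal calculation suggests what happens instead. Let the design have tail $x^{-\alpha}$ with $1<\alpha<2$. Tilting the line by $a$ loses about $n|a|^\alpha$ votes on average, and it causes a fluctuation of order $(n|a|)^{1/2}$. These balance at $|a|=n^{-1/(2\alpha-1)}$.

The difficulty in proving this lies with the offset. It ranges over the much longer scale $n^{-1/3}$, on which the criterion is as rough as Brownian motion. We therefore center the criterion at the random offset that is best for the true angle, and study the criterion as seen from that point.

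### 1.2 Literature survey

#### 1.2.1 Cube root asymptotics and the HT

Cube root limits go back to Chernoff (1964), and their general theory is due to Kim and Pollard (1990). Goldenshluger and Zeevi (2004) obtained such a limit for the Cartesian HT, also under a finite second moment of the design. The polar version with measurement errors is treated in Dattner (2007, 2009). Seo and Otsu (2018) extended cube root theory to dependent data and shrinking bandwidths, with the Cartesian HT as an example. We know of no earlier limit law for the polar HT with a design of infinite variance.

#### 1.2.2 Statistical concepts relevant to our model

Regressors with infinite variance are known to accelerate other M-estimators and to produce limits built from Poisson processes; see Davis, Knight and Liu (1992) and Davis and Wu (1997). Our result for $\alpha<1$ is of this kind.

Radchenko (2008) developed a two-step argmax theorem for components with different rates, in which the criterion is localized at the true parameter. Here a random centering is used, and a Bessel process enters the limit.

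The description of Brownian motion near its maximum by Bessel processes is due to Denisov (1984), Imhof (1984) and Asmussen, Glynn and Pitman (1995). Ivanovs (2018) extends it to Lévy processes.

### 1.3 Summary

Under Assumption 1 below, Theorem 3.1 gives the limit law of the offset for every design with infinite variance, and shows that the angle error is $o_p(n^{-1/3})$. Theorem 3.2, the main result, gives the joint limit law for regularly varying tails. Theorem 3.3 shows that the rate of the angle is optimal when $\alpha<1$ and the noise is Gaussian.

Together with Dattner's theorem, these results cover every regularly varying design of positive tail index in his Gaussian model. We do not treat noise whose components along and across the line are dependent. Section 2 collects the tools, and Section 3 contains the results and proofs.

## 2 Preliminaries

### 2.1 Maximal inequalities

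Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed. Let $\mathcal D$ be a family of closed strips, and let $Q_0$ be a strip or the empty set. Suppose that outside an event $F_i$, determined by $Z_i$, we have $1_Q(Z_i)=1_{Q_0}(Z_i)$ for all $Q\in\mathcal D$. Put $m(\mathcal D)=\sum_iP(F_i)$ and

$$
\|\mathcal D\|=\sup_{Q\in\mathcal D}\Big|\sum_i\big[(1_Q-1_{Q_0})(Z_i)-E(1_Q-1_{Q_0})(Z_i)\big]\Big|.
$$

**Lemma 2.1**

(a) For $p\ge1$, $E\|\mathcal D\|^p\le C_p(1+m(\mathcal D))^{p/2}$.

(b) If the families $\mathcal D_x$ increase with $x$ and $m(\mathcal D_x)\le Cnx$, then $\sup_{x\ge\delta_n}\|\mathcal D_x\|/(n^{2/3}x)=O_p(1)$.

*Proof.* Strips form a VC class. The maximal inequality of Pollard (1990, Section 7) therefore gives $E\|\mathcal D\|^p\le C_pE(\sum_i1_{F_i})^{p/2}$, which implies (a). For (b), apply (a) at $x=2^j\delta_n$ and sum the resulting bounds $C2^{-j/2}$, as in Kim and Pollard (1990, Lemma 4.1). ∎

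### 2.2 Limit distribution

We use the following standard results.

* *Argmax theorem* (van der Vaart and Wellner, 1996, Theorem 3.2.2). If processes converge in law to a continuous process with a unique maximizer, then tight sequences of $o_p(1)$-maximizers converge in law to that maximizer. The convergence is joint with the processes.
* *Uniqueness* (Kim and Pollard, 1990, Lemma 2.6). A continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments between distinct points have positive variance, almost surely attains its supremum at no more than one point.
* *Potter's bounds* (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6). If $F$ is regularly varying at $0$ with index $\beta$, and $\eta>0$, then $\frac12s^{\beta-\eta}\le F(as)/F(a)\le2s^{\beta+\eta}$ for $s\ge1$ and $as$ small enough.

We also use Karamata's theorem, from the same book, and Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6).

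### 2.3 Brownian motion near its maximum

Let $\tau$ maximize $B$ on $[0,1]$. For $0<\epsilon\le1$ put $R_\epsilon(u)=\epsilon^{-1/2}\{B(\tau)-B(\tau+\epsilon u)\}$, defined when $\tau+\epsilon u\in[0,1]$. The next lemma is essentially known, and we include its short proof.

**Lemma 2.2**

(a) As $\epsilon\to0$, $(B,R_\epsilon)\xrightarrow{d}(B,R)$, with $R$ independent of $B$.

(b) There is a tight family of random variables $C_\epsilon$ such that $|u|^{1/3}-C_\epsilon\le R_\epsilon(u)\le C_\epsilon(1+|u|)^{2/3}$ on the domain of $R_\epsilon$.

*Proof.* Given $\tau$, the two halves of $R_1$ are independent Brownian meanders (Denisov, 1984). The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process (Imhof, 1984). Thus the law of $(\tau,R_1)$ has a density with respect to the law of $(\tau,R|_{[-\tau,1-\tau]})$, where $R$ is independent of $\tau$. Note also that $B$ is a function of $(\tau,R_1)$.

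The process $R$ is scale invariant. It satisfies (b) by the law of the iterated logarithm and the Dvoretzky–Erdős test, and absolute continuity preserves tightness. Finally, the germ $\sigma$-field of $R$ at zero is trivial. By reverse martingale convergence, $\epsilon^{-1/2}R(\epsilon\,\cdot)$ is asymptotically independent of every integrable function of $(\tau,R)$. This gives (a). ∎

## 3 Statistical properties of the HT estimator

### 3.1 Observation model

Write the observations in coordinates attached to the true line:

$$
Z_i=X_iU_{\phi_0-\pi/2}+(t_0+Y_i)U_{\phi_0}.\tag{3.1}
$$

Thus $X_i$ is the position along the line and $Y_i$ is the error across it. We represent lines with $|\phi-\phi_0|\le\pi/2$ and $t\in\mathbb R$. The width $r>0$ is fixed, $\rho=r/2$, and $M_r=EM_{r,n}$.

**Assumption 1**

(a) The pairs $(X_i,Y_i)$ are i.i.d. copies of $(X,Y)$, and $X$ is independent of $Y$.

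(b) $Y$ has a symmetric density $f$, strictly decreasing on $[0,\infty)$, with a bounded continuous derivative and $f'(\rho)<0$.

(c) The true line is the only maximizer of $M_r$.

In *Dattner's Gaussian model*, a point with nondegenerate position $S$ on the line is observed with independent $N_2(0,\sigma^2I)$ noise. Then $X$ is $S$ plus an independent normal variable, and (a) and (b) hold.

Moreover, given $S$, the variable $Z^TU_\phi-t$ is normal with variance $\sigma^2$ and mean $t_0\cos(\phi-\phi_0)-t-S\sin(\phi-\phi_0)$. This mean vanishes almost surely only for the true line, which gives (c). The variance of $X$ is infinite exactly when that of $S$ is. If the tail of $|S|$ is regularly varying, the tail of $|X|$ is asymptotically equal to it.

Let $\mu$ be the law of $X$, and define

$$
\nu=2f(\rho),\qquad\kappa=-f'(\rho),\qquad h(w)=P(|Y|\le\rho)-P(|Y-w|\le\rho),
$$
$$
G(x)=P(|X|>x),\qquad D(a)=Eh(aX),\qquad\Lambda(a)=E\ell(aX).
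$$

#### 3.1.1 Asymptotic results

Throughout, $(\hat\phi,\hat t)$ is any maximizer in (1.1). The first theorem needs no regularity of the tail.

**Theorem 3.1** *Let Assumption 1 hold and let $EX^2=\infty$. Then*

$$
n^{1/3}(\hat\phi-\phi_0)\xrightarrow{p}0,\qquad n^{1/3}(\hat t-t_0)\xrightarrow{d}(\nu/\kappa^2)^{1/3}\mathcal C.
$$

To obtain the limit law of the angle we add a condition.

**Assumption 2** $EX^2=\infty$, and $G$ is regularly varying at infinity with index $-\alpha$, where $0<\alpha\le2$.

There are three cases:

* (A) $E|X|<\infty$, which forces $\alpha\ge1$;
* (B) $\alpha=1$ and $E|X|=\infty$;
* (C) $\alpha<1$.

Choose positive numbers $a_n\to0$ such that

$$
nD(a_n)^2=\nu\Lambda(a_n)\ \text{ in cases (A), (B)},\qquad nG(1/a_n)\to1\ \text{ in case (C)}.\tag{3.2}
$$

In case (A), put $\xi=X/E|X|$. Let $K$ be the continuous centered Gaussian field on $\mathbb R^2$ with $K(0,0)=0$ and

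$$
\operatorname{Var}\{K(s,u)-K(s',u')\}=\int\operatorname{Var}\big(1\{y\le u+s\xi\}-1\{y\le u'+s'\xi\}\big)\,dy.\tag{3.3}
$$

The right side is at most $|s-s'|+|u-u'|$, so a continuous version exists. With $R$ independent of $K$, define

$$
\Xi(s,u)=K(s,u)-\int R\Big(u+\frac{sx}{E|X|}\Big)\mu(dx)-|s|^\alpha.\tag{3.4}
$$

In case (C), let $(\Gamma_j,Y_j')$ be the points of a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $\alpha x^{-\alpha-1}f(y)\,dx\,dy$. Define

$$
\Psi(s)=\sum_j\big[1\{|Y_j'-s\Gamma_j|\le\rho\}-1\{|Y_j'|\le\rho\}\big].
$$

On a bounded interval only finitely many terms are nonzero, because $\int_0^\infty\ell(x)x^{-\alpha-1}dx<\infty$.

**Theorem 3.2** *Let Assumptions 1 and 2 hold. In cases (A) and (B),*

$$
\Big(\frac{\hat\phi-\phi_0}{a_n},\ n^{1/3}(\hat t-t_0)\Big)\xrightarrow{d}\big(W,\ (\nu/\kappa^2)^{1/3}\mathcal C\big),
$$

*where $W$ is independent of $\mathcal C$ and $P(W=0)=0$.*

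*(A) In this case $W$ is the first coordinate of the almost surely unique maximizer of $\Xi$.*

*(B) In this case $W=\arg\max_s\{B(s)-|s|\}$.*

*(C) In this case the set $\mathcal S$ of maximizers of $\Psi$ is almost surely a nonempty finite union of nondegenerate compact intervals. Let $\mathcal A_n$ be the set of values of $\phi-\phi_0$ over all maximizers of $M_{r,n}$. Then*

$$
\big(a_n^{-1}\mathcal A_n,\ n^{1/3}(\hat t-t_0)\big)\xrightarrow{d}\big(\mathcal S,\ (\nu/\kappa^2)^{1/3}\mathcal C\big),
$$

*with the Hausdorff metric on sets, and $\mathcal S$ is independent of $\mathcal C$.*

Suppose that $G(x)\sim gx^{-\alpha}$, and put $c_\alpha=\int_0^\infty h'(x)x^{-\alpha}dx$ for $\alpha<2$. By (3.9) below, the normalization is as follows.

| Tail index | Case | $a_n\sim$ |
|---|---|---|
| $\alpha=2$ | (A) | $\big(9\nu E\lvert X\rvert/(4\kappa^2g^2\,n\log^2n)\big)^{1/3}$ |
| $1<\alpha<2$ | (A) | $\big(\nu E\lvert X\rvert/(c_\alpha^2g^2n)\big)^{1/(2\alpha-1)}$ |
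| $\alpha=1$ | (B) | $\nu\log n/(c_1^2g\,n)$ |
| $\alpha<1$ | (C) | $(gn)^{-1/\alpha}$ |

In particular, the angle converges faster than $\sqrt n$ when $\alpha<3/2$. In case (C) its rate cannot be improved.

**Theorem 3.3** *In Dattner's Gaussian model, fix $t_0$ and the law of $S$, and let Assumption 2 hold with $\alpha<1$. For every $L>0$ there is $c>0$ such that, for large $n$, every estimator $\tilde\phi$ satisfies*

$$
\max_{\phi\in\{\phi_0,\ \phi_0+2La_n\}}P_\phi\big(|\tilde\phi-\phi|\ge La_n\big)\ge c.
$$

### 3.2 Proofs

#### 3.2.1 Proof of Theorem 3.1

**Step 1: The mean of the criterion.** For $|\phi-\phi_0|<\pi/2$ put $a=\tan(\phi-\phi_0)$ and $b=t/\cos(\phi-\phi_0)-t_0$. Then $nM_{r,n}(\theta)$ equals

$$
N(a,b)=\sum_i1\{|Y_i-aX_i-b|\le\rho_a\},\qquad\rho_a=\rho\sqrt{1+a^2}.
$$

Let $(\hat a,\hat b)$ denote a maximizer. All bounds below hold uniformly over the maximizers. Let $b^*$ be the smallest maximizer of $N(0,\cdot)$.

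The derivative $h'(w)=f(w-\rho)-f(w+\rho)$ is bounded, Lipschitz, and positive for $w>0$. Hence $h\asymp\ell^2$, $h(w)\sim\kappa w^2$ at zero, and

$$
|h(b+w)-h(b)-h(w)|\le C|b|\ell(w).\tag{3.5}
$$

The functions $D$ and $\Lambda$ are even, continuous and increasing in $|a|$. For small $a$ we have $|a|+D(a)\le C\Lambda(a)$.

Since $EX^2=\infty$, monotone convergence gives $a^2=o(D(a))$. By the Cauchy–Schwarz inequality, $\Lambda(a)\le L|a|+C\{G(L)D(a)\}^{1/2}$ for every $L$. Thus

$$
a^2+\Lambda(a)^2=o(D(a)),\qquad a\to0.\tag{3.6}
$$

Replacing $\rho_a$ by $\rho$ changes $EN(a,b)$ by $O(na^2)$. Therefore, as $(a,b)\to0$,

$$
n^{-1}E[N(0,0)-N(a,b)]=h(b)+D(a)+O(|b|\Lambda(a)+a^2)=(1+o(1))(\kappa b^2+D(a)).\tag{3.7}
$$

**Step 2: A first rate.** The function $M_r$ is upper semicontinuous and tends to zero as $|t|\to\infty$, so its unique maximum is well separated. The uniform law of large numbers for strips gives consistency.

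For $|a|\le A$ and $|b|\le x$, an indicator in $N(a,b)$ differs from its value at $(0,0)$ only if $\big||Y_i|-\rho\big|\le A|X_i|+x+\rho A^2$. This event has probability at most $C(\Lambda(A)+x)$.

Put $d(a,b)=(b^2+D(a))^{1/2}$. By (3.6), Lemma 2.1(b) applies to the families $\{d\le x\}$. Together with (3.7), it gives

$$
c\,n\,d(\hat a,\hat b)^2\le O_p(1)\,n^{2/3}\{\delta_n+d(\hat a,\hat b)\}.
$$

Hence $d(\hat a,\hat b)=O_p(\delta_n)$, and $\hat a=o_p(\delta_n)$ by (3.6). The same argument with $a=0$ gives $b^*=O_p(\delta_n)$.

**Step 3: The offset.** On $\{d\le L\delta_n\}$, both $|a|$ and $\Lambda(a)$ are $o(\delta_n)$. Divide the range of $b$ into $O(1/\epsilon)$ intervals of length $\epsilon\delta_n$. On each of them Lemma 2.1(a) applies with $m\le C\epsilon n^{2/3}$ for large $n$.

Taking $p=4$ and summing, the supremum of the centered difference $N(a,b)-N(0,b)$ has fourth moment at most $C\epsilon n^{4/3}$. Since $\epsilon$ is arbitrary, the first equality in (3.7) gives

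$$
N(\hat a,\hat b)=N(0,\hat b)-nD(\hat a)+o_p(n^{1/3}).
$$

It follows that $N(0,\hat b)\ge N(0,b^*)-o_p(n^{1/3})$.

The process $n^{-1/3}\{N(0,\delta_nz)-N(0,0)\}$ converges in law to $\sqrt\nu B(z)-\kappa z^2$ (Chernoff, 1964; Kim and Pollard, 1990). The argmax theorem and Brownian scaling yield

$$
n^{1/3}b^*\xrightarrow{d}(\nu/\kappa^2)^{1/3}\mathcal C,\qquad\hat b-b^*=o_p(\delta_n),\qquad\hat a=o_p(\delta_n).\tag{3.8}
$$

Finally, $\hat\phi-\phi_0=\hat a(1+o_p(1))$ and $\hat t-t_0=\hat b(1+o_p(1))+O_p(\hat a^2)$. ∎

#### 3.2.2 Proof of Theorem 3.2

**Step 1: The normalizing sequences.** We have $D(a)=\int_0^\infty h'(x)G(x/a)\,dx$ and $\Lambda(a)=a\int_0^{1/a}G$ for $a>0$. Potter's bounds and Karamata's theorem give, as $a\downarrow0$,

$$
D(a)\sim c_\alpha G(1/a)\quad(\alpha<2),\qquad D(a)\sim\kappa a^2E[X^2;|X|\le1/a]\quad(\alpha=2).\tag{3.9}
$$

Thus $D$ and $\Lambda$ are regularly varying at zero, with indices $\alpha$ and $\min(\alpha,1)$. The ratio $\Lambda/D$ tends to infinity in cases (A) and (B). In case (C), $\Lambda(a)\sim G(1/a)/(1-\alpha)$. Since $D^2/\Lambda$ is continuous and tends to zero, (3.2) has solutions.

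Put

$$
b_n=\Lambda(a_n),\qquad\lambda_n=(\nu nb_n)^{1/2}.
$$

In cases (A) and (B), $\lambda_n=nD(a_n)=\nu\Lambda(a_n)/D(a_n)\to\infty$, and $nb_n^3=\nu\Lambda(a_n)^4/D(a_n)^2\to0$ by (3.6). In case (C), $nb_n\to1/(1-\alpha)$. So in all cases

$$
\lambda_n\ge c,\qquad nD(a_n)\asymp\lambda_n,\qquad b_n=o(\delta_n),\qquad a_n/b_n\to1/E|X|,\tag{3.10}
$$

where $1/\infty=0$.

**Step 2: The criterion at the true angle.** The function $N(0,\cdot)$ jumps up at the points $Y_i-\rho$ and down at the points $Y_i+\rho$. Let $J(I)$ be the number of these *jump points* in $b^*+I$, and put

$$
\Delta(w)=N(0,b^*)-N(0,b^*+w)\ge0.
$$

Both depend only on $\mathbf Y=(Y_1,\dots,Y_n)$.

**Lemma 3.1** *There are $\mathbf Y$-measurable variables $C_n=O_p(1)$ for which (i)–(iii) hold.*

*(i) For $|w|\le2\delta_n$,*
$$\lambda_n\big(\tfrac12|w/b_n|^{1/3}-C_n\big)\le\Delta(w)\le C_n\lambda_n(1+|w/b_n|)^{2/3}.$$

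*(ii) For $|w|\ge\delta_n$, $\ |\Delta(w)-nh(w)|\le C_nn^{2/3}\ell(w)$.*

*(iii) For integers $|k|\le2\delta_n/b_n$ and all $w\ge b_n$,*
$$J([kb_n-w,kb_n+w])\le C_n\,nw\,(1+|k|)^{\alpha/60}.$$

*(iv) In cases (A) and (B), $(n^{1/3}b^*,\ \Delta(b_n\,\cdot)/\lambda_n)\xrightarrow{d}((\nu/\kappa^2)^{1/3}\mathcal C,\ R)$, with independent components. Moreover, for every sequence $\epsilon_n\to0$, with $[0,w]$ denoting the interval between $0$ and $w$,*
$$\sup_{|w|\le\epsilon_n}\frac{\big|J([0,w])-\nu n|w|\big|}{n(b_n+|w|)}\xrightarrow{p}0.$$

*(v) In case (C), for each $L$, there are $O_p(1)$ jump points within $Lb_n$ of $b^*$, and $b_n$ divided by their smallest spacing is $O_p(1)$.*

*Proof.* *Distances of at least $\delta_n$.* By Lemma 2.1(b), uniformly in $w$,

$$
N(0,w)-N(0,0)=-nh(w)+O_p(n^{2/3})(\delta_n+\ell(w)).
$$

Apply this at $b^*$ and at $b^*+w$. Then (3.5) and $b^*=O_p(\delta_n)$ give (ii).

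In the same way, the number of jump points between $0$ and $w$ differs from its mean by $O_p(n^{2/3})(\delta_n+|w|)$, uniformly in $w$. This mean is at most $Cn|w|$, and it equals $\nu n|w|(1+o(1))$ as $w\to0$. This proves (iii) and the last assertion of (iv) for $|w|\ge\delta_n$.

*Reduction to a homogeneous process.* Fix $T>4$ and consider the window $[-T\delta_n,T\delta_n]$. Let $b_T^*$ be the smallest maximizer of $N(0,\cdot)$ in the window. If $T$ is large, then with probability close to one for all large $n$,

$$
b^*=b_T^*\quad\text{and}\quad|b_T^*|\le(T-4)\delta_n.
$$

So it suffices to prove the remaining assertions for $b_T^*$ and fixed $T$, with the bounds required only on the event $|b_T^*|\le(T-4)\delta_n$.

Mark each jump point $w_k$ in the window with its sign $e_k$. Each observation contributes at most one point, and does so with probability $p_n=O(\delta_n)$. The total variation distance between the binomial $(n,p_n)$ and Poisson $(np_n)$ laws is $O(p_n)$. We may therefore replace the marked points by a Poisson process with intensity $nf(w+e\rho)$, $e=\pm1$. Call its law $P_1$, and let $P_0$ be the law with constant intensity $nf(\rho)$ for each sign.

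On the window, the ratio of the intensities is $1-e\kappa w/f(\rho)+o(\delta_n)$. Expanding the Poisson likelihood gives, under $P_0$,

$$
\log\frac{dP_1}{dP_0}=-\frac{\kappa}{f(\rho)}\sum_ke_kw_k-\frac{v_T}2+o_p(1),\tag{3.11}
$$

where the first term is asymptotically $N(0,v_T)$ for a constant $v_T$. Hence $P_1$ is contiguous to $P_0$, and it suffices to prove all $O_p$ and $o_p$ statements under $P_0$.

*Embedding.* Under $P_0$ the spacings are independent exponentials of rate $\nu n$, and the signs are independent fair coins. Extend both sequences beyond the window.

Realize the signs as $e_k=B(\tau_k)-B(\tau_{k-1})$, where $\tau_0=0$ and $\tau_k$ is the first time after $\tau_{k-1}$ at which $B$ has moved by one. The increments $\tau_k-\tau_{k-1}$ are i.i.d. with mean one. By symmetry they are independent of the signs.

Let $m=\lfloor2T\nu n^{2/3}\rfloor$. Let $k^*$ be the first maximizer of $B(\tau_k)$ over $0\le k\le m$, and let $\tau^*$ maximize $B$ on $[0,m]$. Both $\tau_m$ and the number of points in the window equal $m(1+o_p(1))$, and the Brownian maximum on $[0,1]$ is unique and interior. So, with probability tending to one,

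$$
b_T^*=w_{k^*},\qquad\tau_{k^*}\le m,\qquad0\le B(\tau^*)-B(\tau_{k^*})<1.
$$

Lemma 2.2(b) with $\epsilon=1/m$ now gives $\tau_{k^*}-\tau^*=O_p(1)$.

The index $k^*$ depends only on the signs. Read in either direction from $k^*$, the spacings and the increments of $(\tau_k)$ are therefore still i.i.d. In particular, as seen from $w_{k^*}$, the other points form a Poisson process of rate $\nu n$. This proves (v). With the strong law of large numbers, it also proves the last assertion of (iv) for $|w|\le\delta_n$.

A Poisson variable with mean $\beta$ exceeds $x\beta$ with probability at most $e^{-x\beta}$ when $x\ge e^2$. Take $w=2^jb_n$ and $x=L(1+|k|)^{\alpha/60}$. Then

$$
\sum_{j\ge0}\sum_k\exp\{-cL2^j(1+|k|)^{\alpha/60}\}\to0\qquad(L\to\infty),
$$

which proves the rest of (iii).

Let $k(w)$ index the last point not exceeding $w_{k^*}+w$, and put $\zeta(w)=\tau_{k(w)}-\tau^*$. By the strong law, for every $\eta>0$ and uniformly over the window,

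$$
|\zeta(w)-\nu nw|\le\eta\nu n|w|+O_p(1).
$$

Also, with probability tending to one,

$$
\big|\Delta(w)-\{B(\tau^*)-B(\tau^*+\zeta(w))\}\big|\le2.
$$

Apply Lemma 2.2 to $m^{-1/2}B(m\,\cdot)$ with $\epsilon=\lambda_n^2/m\to0$. Part (b) gives (i).

When $\lambda_n\to\infty$, part (a) shows that $\Delta(b_n\,\cdot)/\lambda_n$ converges under $P_0$ to $R$. The limit is independent of the Brownian limit of the path

$$
z\mapsto n^{-1/3}\{N(0,\delta_nz)-N(0,-T\delta_n)\},\qquad|z|\le T.
$$

Summation by parts shows that $\sum_ke_kw_k$ in (3.11) is a continuous linear functional of this path. So the limiting likelihood ratio is a function of the limiting path alone. By Le Cam's third lemma, under $P_1$ the process $R$ keeps its law and stays independent of that path. The variable $n^{1/3}b_T^*$ is the smallest maximizer of the path. Letting $T\to\infty$ and using (3.8) completes (iv). ∎

**Step 3: A decomposition.** Write $a=a_ns$ and $v=b_nu$, and define

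$$
\Xi_n(s,u)=\lambda_n^{-1}\{N(a,b^*+v)-N(0,b^*)\}.
$$

Given $\mathbf Y$, the $X_i$ are i.i.d. with law $\mu$. Consequently

$$
\lambda_n\Xi_n=K_n-A_n+H_n,\tag{3.12}
$$

where

$$
K_n=N(a,b^*+v)-E[N(a,b^*+v)\mid\mathbf Y],\qquad A_n=\int\Delta(v+ax)\,\mu(dx).
$$

The term $H_n\ge0$ accounts for the difference between $\rho_a$ and $\rho$. It is at most twice the largest number of $Y_i$ in an interval of length $\rho a^2$.

With probability tending to one, the following two statements hold.

* No interval of length $\rho n^{-3/2}$ contains four of the $Y_i$. Indeed, the contrary event has probability $O(n^4n^{-9/2})$.
* Every interval of length $x$ contains at most $C(nx+\log n)$ of the $Y_i$. To see this, partition the line into intervals of probability of order $(\log n)/n$ and apply the binomial tail bound.

Use the first statement for $|a|\le n^{-3/4}$ and the second otherwise. This gives $H_n\le C\{1+(n|a|)^{1/4}+na^2\}$. By (3.6), uniformly in $|a|\le\delta_n$ and $v$,

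$$
0\le H_n\le C\{1+(n\Lambda(a))^{1/4}\}+o(1)\,nD(a).\tag{3.13}
$$

**Step 4: Rate of convergence.** We claim that for each $\eta>0$ there are $c,C$ such that, for large $n$ and with probability at least $1-\eta$,

$$
\Xi_n(s,u)\le C-c\big(|s|^{3\alpha/4}+|u|^{\alpha/6}\big)\quad\text{whenever }|a|,|v|\le\delta_n.\tag{3.14}
$$

We work on an event where the $C_n$ of Lemma 3.1 is bounded by a constant. Potter's bounds give

$$
nD(a)\ge c\lambda_n|s|^{3\alpha/4},\qquad n\Lambda(a)\le C\lambda_n^2|s|^{5\alpha/4}\qquad(|s|\ge1,\ |a|\le2\delta_n).\tag{3.15}
$$

*Lower bound for $A_n$.* By (ii), if $T$ is a large constant, then $\Delta(v+ax)\ge cn\ell(ax)^2$ whenever $|ax|\ge T\delta_n$. Since $\Delta\ge0$,

$$
A_n\ge cnE[\ell(aX)^2;\ |aX|\ge T\delta_n].
$$

For $|s|\ge1$ the right side is at least $cnD(a)$, as we now check.

* If $\alpha<2$, the expectation is at least $G(1/|a|)\asymp D(a)$.
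* If $\alpha=2$, the omitted part of the expectation is at most $T\delta_n\Lambda(a)$. The ratio $\Lambda/D$ has index $-1$, so $\delta_n\Lambda(a)/D(a)\le C\delta_n\Lambda(a_n)/D(a_n)=O(\delta_n\lambda_n)\to0$.

Next choose $x_0$ with $\mu[-x_0,x_0]\ge1/2$. If $|v|\ge2x_0|a|$, integrating (i) over $|x|\le x_0$ gives $A_n\ge\lambda_n(c|u|^{1/3}-C)$. Otherwise $|u|\le C|s|$ by (3.10). Combining these bounds with (3.15), we obtain

$$
A_n\ge cnD(a)+c\lambda_n\big(|s|^{3\alpha/4}+|u|^{\alpha/6}\big)-C\lambda_n.\tag{3.16}
$$

*Upper bound for $K_n$.* Consider the boxes $\{|s|\le2^j,\ |u-k|\le1\}$, where $j\ge0$ and $k$ are integers with $2^ja_n\le2\delta_n$ and $|k|b_n\le2\delta_n$. On such a box, the $i$th indicator can differ from its value at $(s,u)=(0,k)$ only if one of its jump points lies within

$$
b_n+2^ja_n|X_i|+\rho(2^ja_n)^2
$$

of $b^*+kb_n$. By (iii) and (3.15), the conditional expected number of such $i$ is at most

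$$
Cn\{b_n+\Lambda(2^ja_n)\}(1+|k|)^{\alpha/60}\le C\lambda_n^2\,2^{5\alpha j/4}(1+|k|)^{\alpha/60}.
$$

Apply Lemma 2.1(a) conditionally on $\mathbf Y$. The probability that $|K_n|$ exceeds $L\lambda_n2^{2\alpha j/3}(1+|k|)^{\alpha/60}$ somewhere on the box is at most

$$
C_pL^{-p}\,2^{-p\alpha j/24}(1+|k|)^{-p\alpha/120}.
$$

This is summable in $j$ and $k$ when $p>120/\alpha$. Hence, with probability as close to one as we wish,

$$
|K_n|\le C\lambda_n(1+|s|)^{2\alpha/3}(1+|u|)^{\alpha/60}.\tag{3.17}
$$

The first term in (3.13) obeys the same bound, and the second is absorbed by (3.16). Since

$$
\frac{2\alpha/3}{3\alpha/4}+\frac{\alpha/60}{\alpha/6}=\frac89+\frac1{10}<1,
$$

Young's inequality applied to (3.17) gives (3.14).

Every maximizer satisfies $\Xi_n\ge\Xi_n(0,0)=0$. By (3.8) and (3.14), uniformly over the maximizers,

$$
\hat a=O_p(a_n),\qquad\hat b-b^*=O_p(b_n).\tag{3.18}
$$

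**Step 5: The limit process in cases (A) and (B).** Restrict $(s,u)$ to a compact set. By (3.13), $H_n/\lambda_n\to0$ in probability.

*The term $A_n$.* By (3.5), (3.10) and regular variation, uniformly in $(s,u)$,

$$
\lambda_n^{-1}nEh(v+aX)=\frac{D(a_ns)}{D(a_n)}+O(nb_n^2/\lambda_n)\to|s|^\alpha.
$$

Put $R_n^\circ(y)=\{\Delta(b_ny)-nh(b_ny)\}/\lambda_n$. By (iv), $R_n^\circ\xrightarrow{d}R$. By (i) and (ii), for all $y$,

$$
|R_n^\circ(y)|\le O_p(1)\big\{(1+|y|)^{2/3}+n^{2/3}\lambda_n^{-1}\ell(b_ny)\big\}.
$$

Set $y=u+sa_nx/b_n$ and integrate with respect to $\mu$. The first term in braces is dominated by $C(1+|x|)^{2/3}$, which is integrable because $\alpha\ge1$. The second has integral $O(n^{2/3}b_n/\lambda_n)=O((b_n/\delta_n)^{1/2})\to0$.

We may therefore truncate to bounded $x$ and apply the continuous mapping theorem. Jointly with $n^{1/3}b^*$,

$$
A_n/\lambda_n\xrightarrow{d}|s|^\alpha+\int R\Big(u+\frac{sx}{E|X|}\Big)\mu(dx).\tag{3.19}
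$$

In case (B) the integral is $R(u)$.

*Covariances of $K_n$.* Put $\epsilon_n=\lambda_n^{-1/4}$ and $\xi_n=(a_nX/b_n)1\{a_n|X|\le\epsilon_n\}$. We have

$$
nP(a_n|X|>\epsilon_n)\le CnD(a_n)/\epsilon_n^2=o(\lambda_n^2).\tag{3.20}
$$

So this truncation does not affect the limiting covariances. It also follows that $E|\xi_n|\to1$, because $0\le1-E|\xi_n|\le P(a_n|X|>\epsilon_n)/b_n$.

By (iv), uniformly over $y\le y'$ with $b_n(|y|+|y'|)=O(\epsilon_n+b_n)$,

$$
J([b_ny,b_ny'])=\lambda_n^2\{y'-y+o_p(1)(1+|y|+|y'|)\}.\tag{3.21}
$$

Fix two points $(s,u)$ and $(s',u')$, and put

$$
I_x(y)=1\{y\le u+sx\}-1\{y\le u'+s'x\}.
$$

Let $d_i(x)$ be the difference between the $i$th indicators at these two points when $a_nX_i/b_n=x$.

Suppose $|x|\le\epsilon_n/b_n$. Then $d_i(x)$ vanishes unless observation $i$ has a jump point $b^*+b_ny_i$ at distance $o(1)$ from $b^*$, and there is at most one such point for each $i$. In that case $d_i(x)$ equals $I_x(y_i)$ times the sign of the jump. The only exception occurs when $y_i$ is within $O(a_n^2/b_n)=o(1)$ of $u+sx$ or of $u'+s'x$. Thus (3.21) gives, uniformly in such $x$ and $x'$,

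$$
\sum_id_i(x)d_i(x')=\lambda_n^2\Big\{\int I_xI_{x'}\,dy+o_p(1)(1+|x|+|x'|)\Big\}.
$$

Let $\xi_n'$ be an independent copy of $\xi_n$. The conditional variance of the increment of $K_n/\lambda_n$ is therefore

$$
E\int I_{\xi_n}^2\,dy-E\int I_{\xi_n}I_{\xi_n'}\,dy+o_p(1).\tag{3.22}
$$

In case (A), $\xi_n\to\xi$ in $L^1$, and (3.22) converges to (3.3).

In case (B), $\xi_n\to0$ in probability while $E|\xi_n|\to1$. So the first term, which equals $E|u-u'+(s-s')\xi_n|$, tends to $|u-u'|+|s-s'|$. In the second term, the inner integral tends to $|u-u'|$ in probability. It is bounded in absolute value by $|u-u'|+C\min(|X|,|X'|)$, where $X'$ is an independent copy of $X$. This bound is integrable because $\int_0^\infty G^2<\infty$. Hence (3.22) tends to $|s-s'|$, the increment variance of $K(s,u)=B(s)$.

Given $\mathbf Y$, the summands of $K_n/\lambda_n$ are independent and bounded by $1/\lambda_n\to0$, and $K_n(0,0)=0$. Lindeberg's theorem gives conditional convergence of the finite-dimensional distributions, in probability.

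*Equicontinuity of $K_n$.* Cover the compact set by $O(\eta^{-2})$ squares of side $\eta$. On a square with center $(s_0,u_0)$, the $i$th indicator can vary only if it has a jump point within $\eta(b_n+a_n|X_i|)+Ca_n^2$ of $b^*+b_nu_0+a_ns_0X_i$.

By (3.20) and (3.21), the conditional expected number of such $i$ is at most $\lambda_n^2(4\eta+o_p(1))$. Now use Lemma 2.1(a) with $p=6$. The conditional sixth moments of the oscillations of $K_n/\lambda_n$, summed over the squares, total at most $C\eta+o_p(1)$. This proves asymptotic equicontinuity.

The conditional limit of $K_n/\lambda_n$ does not depend on $\mathbf Y$, whereas $A_n$ and $b^*$ are $\mathbf Y$-measurable. Hence the limits $K$, $R$ and $\mathcal C$ are independent, and

$$
(\Xi_n,\ n^{1/3}b^*)\xrightarrow{d}\big(\Xi,\ (\nu/\kappa^2)^{1/3}\mathcal C\big).\tag{3.23}
$$

Here $\Xi$ is given by (3.4) in case (A), and $\Xi(s,u)=B(s)-|s|-R(u)$ in case (B).

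**Step 6: Uniqueness of the maximizer.** The process $\Xi$ is continuous. The bound (3.14) passes to the limit, so $\Xi$ tends to $-\infty$ at infinity and has a maximizer.

In case (B) the maximizer is $(\arg\max_s\{B(s)-|s|\},\,0)$. Its first coordinate is almost surely unique and nonzero.

In case (A), suppose that (3.3) vanishes for two distinct points. Then $I_\xi=I_{\xi'}$ almost everywhere, almost surely, where $\xi'$ is an independent copy of $\xi$. Integrating in $y$ gives $(s-s')(\xi-\xi')=0$, so $s=s'$. The nondegenerate interval between $u+s\xi$ and $u'+s\xi$ must then be nonrandom, so $s=0$.

Conditionally on $R$, the uniqueness result of Section 2.2 therefore applies on $\{s\ne0\}$. On the line $s=0$ we have $\Xi(0,u)=-R(u)\le0$. It remains to show that $\sup\Xi>0$ almost surely.

For $s>0$ write

$$
s^{-1/2}\Xi(s,0)=g_s-m_s-s^{\alpha-1/2},\qquad g_s=s^{-1/2}K(s,0).
$$

By scaling, the $g_s$ have a common nondegenerate normal law. The $m_s$ are functions of $R$, and they also have a common law. From (3.3), $|\operatorname{Cov}(g_s,g_{s'})|\le2(s'/s)^{1/2}$ for $s'<s$.

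Fix $L$ and an integer $j$, and take $s=\epsilon,\epsilon^2,\dots,\epsilon^j$. As $\epsilon\to0$, the corresponding $g_s$ become independent. By Markov's inequality, at least half of the corresponding $m_s$ are at most $L$, except with probability $2P(m_1>L)$. Since $K$ is independent of $R$,

$$
P(\sup\Xi\le0)\le2P(m_1>L)+P(g_1\le L+1)^{j/2}.
$$

Let $j\to\infty$ and then $L\to\infty$. We conclude that the maximizer is unique and that its first coordinate is nonzero.

The argmax theorem, together with (3.8), (3.18) and (3.23), proves cases (A) and (B).

**Step 7: Case (C).** Here $b_n\asymp1/n$ and $a_n=o(b_n)$. Fix $L\ge1$ and $\epsilon>0$, and put

$$
V_n(s)=\max_{|u|\le L}\lambda_n\Xi_n(s,u),\qquad|s|\le L.
$$

We divide the observations into three groups.

*Observations with a jump point within $2Lb_n$ of $b^*$.* This group is determined by $\mathbf Y$ and has size $O_p(1)$, so its $X_i$ are $O_p(1)$. As $s$ varies, its jump points move by $O_p(a_n)=o_p(b_n)$. By (v), they keep their order with probability tending to one.

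As a function of $u$, the contribution of this group to $\lambda_n\Xi_n(s,u)$ then runs through values of $-\Delta$. It is never positive, and it vanishes at the displaced position of the jump point $b^*$. Its maximum over $|u|\le L$ is therefore zero for every $|s|\le L$.

*Other observations with $a_n|X_i|\le\epsilon$.* Such an indicator varies on the square $|s|,|u|\le L$ only if it has a jump point whose distance $d$ from $b^*$ satisfies

$$
2Lb_n<d\le Lb_n+La_n|X_i|+\rho L^2a_n^2.
$$

For large $n$ this forces $a_n|X_i|\ge b_n/2$ and $d\le4La_n|X_i|$. By (iii) with $k=0$ and Karamata's theorem, the conditional expected number of such observations is at most

$$
4LC_n\,na_nE[|X|;\ a_n|X|\le\epsilon]=4LC_n\Big\{\frac{\alpha\epsilon^{1-\alpha}}{1-\alpha}+o(1)\Big\}.
$$

So this group contributes nothing, except with a probability that is small when $\epsilon$ is small.

*Observations with $a_n|X_i|>\epsilon$.* With probability tending to one, none of these belongs to the first group. Given $\mathbf Y$, consider the points $(a_n|X_i|,\ \operatorname{sgn}(X_i)Y_i)$. The empirical law of the $Y_i$ converges to the symmetric law with density $f$, and $nG(x/a_n)\to x^{-\alpha}$. Hence these points converge in law to $\{(\Gamma_j,Y_j'):\Gamma_j>\epsilon\}$. The conditional limit does not depend on $\mathbf Y$, so it is independent of the limit of $n^{1/3}b^*$.

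A point $(x,y)$ of this group is counted for $s$ in an interval with endpoints $(y\pm\rho)/x+o_p(1)$, uniformly in $|u|\le L$. In the limit these endpoints are almost surely distinct, and they differ from $0$ and $\pm L$.

Let $\Psi_\epsilon$ be the part of $\Psi$ with $\Gamma_j>\epsilon$. On $[-L,L]$ it equals $\Psi$, except with probability $O(\epsilon^{1-\alpha})$.

Combine the three groups, and discard the exceptional event of the second. Outside neighborhoods of length $o_p(1)$ of the endpoints, $V_n$ equals a step function whose jump locations and values converge in law to those of $\Psi_\epsilon$. Inside each neighborhood, $V_n$ lies between the two adjacent values.

Letting $\epsilon\to0$, we find that $V_n$ converges to $\Psi$ in finite-dimensional distributions. We also find that the set of maximizers of $V_n$ converges in the Hausdorff metric to the set of maximizers of $\Psi$ on $[-L,L]$. Both limits hold jointly with $n^{1/3}b^*$ and are independent of $\mathcal C$.

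The constants in (3.14) do not depend on $L$. Passing to the limit at rational $s$ shows that the step function $\Psi$ tends to $-\infty$ almost surely. Thus $\mathcal S$ has the stated form. Finally let $L\to\infty$, and use (3.8) and (3.18). ∎

#### 3.2.3 Proof of Theorem 3.3

Reveal the positions $S_i$ to the statistician, which can only make estimation easier. Changing the angle by $\psi=2La_n$ moves the noiseless point by at most $\psi(t_0^2+S^2)^{1/2}$. The Hellinger affinity between the two laws of one observation is therefore at least

$$
E\exp\Big\{-\frac{\psi^2(t_0^2+S^2)}{8\sigma^2}\Big\}\ge1-C\{\psi^2+E\ell(\psi S)^2\}.
$$

By Karamata's theorem and (3.2), the right side is at least $1-C/n$. So the affinity of the two product laws stays bounded away from zero, and their total variation distance stays bounded away from one.

The events $\{|\tilde\phi-\phi_0|<La_n\}$ and $\{|\tilde\phi-\phi_0-\psi|<La_n\}$ are disjoint. Hence the two error probabilities have a sum bounded below by a positive constant. ∎
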